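\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}
\usepackage{sectsty}
\allsectionsfont{\sffamily}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Rch}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tmin}{T_{\min}}
\DeclareMathOperator{\rank}{\mathbf{rank}}
\DeclareMathOperator{\im}{\mathbf{im}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\begin{document}

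\title{\textsf{\textbf{From Short Time Series to Affine Systems:\\ Exact Ranks and Random Binary Experiments}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The fundamental lemma for a controllable affine system with $n$ states and $m$ inputs states that the windows of length $L$ of one noise-free trajectory affinely span all trajectories of that length, provided the input is persistently exciting of order $n+L$. This takes at least $(m+1)(n+L)$ samples. We replace the sufficient condition by a rank formula valid for every input. An input has $m+1$ integer indices that sum to its length, a controllable system lowers them by a total of exactly $n$, and the lowered indices determine the rank of the input--state data matrix at every horizon. Every way of distributing the $n$ units occurs for some controllable system. We then show that, for each fixed controllable system and initial state, all but at most a fraction $2^{-k}$ of the binary inputs of length $(m+1)L+n+k$ give full row rank, whereas no input shorter than $(m+1)L+n$ does. Already for $k=0$, the fraction of failing inputs is exponentially small in $m$. The same bounds hold when the binary signal is added to a causal feedback law.
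\end{abstract}

\section{Introduction}

Many data-driven control methods use a matrix of recorded trajectories in place of a model. They are justified by the \emph{fundamental lemma}~\cite{willems2005,vanwaarde2020}, which gives a condition on the input under which the windows of one trajectory of a controllable linear system span all its trajectories of the same length. Padoan, Eising, and Markovsky~\cite{padoan2025} have adapted the lemma to affine time-invariant (ATI) systems. For $n$ states, $m$ inputs, and horizon $L$, they require the input to be persistently exciting of order $n+L$ for the class of affine models.

Two questions remain. First, the result is silent about inputs that miss the condition, even narrowly. Second, the condition needs at least $(m+1)(n+L)$ samples, while the input--state data matrix already has as many columns as rows after
\begin{equation}\label{eq:Tmin}
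\Tmin:=(m+1)L+n
\end{equation}
samples. The difference, $mn$, is the dominant cost when there are many states and inputs and the horizon is short.

This paper addresses both questions for noise-free data. We describe all the ranks that a given input can produce on controllable systems, and we show that coin tossing reaches full rank within a few samples of $\Tmin$.

\medskip
\textit{Related work.} The theorem of~\cite{padoan2025} improves on~\cite{martinelli2022,berberich2022}. For linear systems, Shakouri, van Waarde, and Camlibel~\cite{shakouri2025} have shown that excitation of order $n+L$ is necessary if one input is to work for all controllable systems and initial states, and they study smaller sets of systems in~\cite{shakouri2026}. Yu et al.~\cite{yu2021} replace $n$ by the degree of the minimal polynomial of the state matrix and relax controllability. Necessary conditions based on partial excitation appear in~\cite{borghesi2025}. For a single input, order $L$ suffices for generic initial states~\cite{markovsky2023,yang2026}. These works focus on conditions for full rank. The formula below also counts the missing dimensions when full rank fails. It builds on the kernel structure of block Hankel matrices~\cite{heinig1992} and on reduced polynomial bases~\cite{forney1975}.

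Experiments of minimal length can be designed online, by choosing each input from the measurements made so far~\cite{vanwaarde2021,camlibel2025}. Since minors of the data matrix are polynomials in the input, it follows that an input drawn from a density has full rank at the minimal length almost surely; see~\cite{boulle2026} for this principle in general. The argument gives no useful bound for two-level signals, which are common in practice. Nullities of random block Hankel matrices have been bounded over finite fields~\cite{eberly2005}, but a real controllable system need not have a controllable reduction modulo two. To our knowledge, no guarantee within a constant of $\Tmin$ was available for offline binary inputs.

\medskip
\textit{Contributions.} (i) We give a formula for the rank of the input--state data matrix that assumes neither excitation nor controllability (Theorem~\ref{thm:formula}), and which contains the theorem of~\cite{padoan2025}. (ii) We show that every rank profile the formula allows for controllable systems of order $n$ is realized, for every input (Theorem~\ref{thm:realize}). This gives the exact best and worst cases. (iii) For each fixed controllable ATI system and initial state, we prove that a fair binary input reaches full rank after fewer than $\Tmin+1.61$ samples on average, and after exactly $\Tmin$ samples except with probability exponentially small in $m$ (Theorem~\ref{thm:random}). These bounds do not depend on $n$, $L$, or the system matrices.

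\medskip
\textit{Paper organization.} Section~\ref{sec:motivation} motivates the problem and recalls the known result. Section~\ref{sec:indices} attaches integer invariants to an input. Section~\ref{sec:exact} states the rank formula, and Section~\ref{sec:random} treats random inputs. Section~\ref{sec:discussion} compares data requirements, Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} concludes. The appendix develops two tools and then gives the proofs.

\medskip
\textit{Notation and terminology.} We write $\mathbf T=\{1,\dots,T\}$ and $a_+=\max\{a,0\}$, and $\one$ is a column of ones. The shift is $(\sigma w)(t)=w(t+1)$, and $\Delta w=\sigma w-w$. The Hankel matrix $H_L(w)$ of a sequence of length $T$ has the columns $\col(w(t),\dots,w(t+L-1))$ for $1\le t\le T-L+1$. The degree of a rational function is that of its numerator minus that of its denominator, with $\deg0=-\infty$. The degree of a vector is the largest degree of an entry. Invariant polynomials of a matrix are listed by decreasing degree and padded with ones, so the first is the minimal polynomial. A vector $(n_i)$ is \emph{majorized} by a nonincreasing vector $(\alpha_i)$ if the two have the same total and any $k$ of the $n_i$ sum to at most $\alpha_1+\dots+\alpha_k$.

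\section{A motivating application in data-driven control}\label{sec:motivation}

The predictive controller of~\cite{berberich2022} represents a local affine approximation of a nonlinear plant by its most recent samples. The record should be short, because old samples describe other operating points. It is also collected in closed loop, where the designer cannot prescribe the whole input. This suggests asking what short records and closed-loop records reveal about an ATI system
\begin{equation}\label{eq:sys}
\sigma x=Ax+Bu+E,\qquad y=Cx+Du+F,
\end{equation}
with $x(t)\in\R^n$, $u(t)\in\R^m$, and $m\ge1$. We call~\eqref{eq:sys} controllable if $(A,B)$ is. See~\cite[Section~3]{padoan2025} for the passage between ATI behaviors and such representations.

Given a trajectory of length $T$ and $L\in\mathbf T$, define the \emph{data matrix} and its \emph{defect} by
\begin{equation}\label{eq:defect}
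M_L:=\begin{bmatrix}x(1)\ \cdots\ x(T-L+1)\\ H_L(u)\\ \one^\top\end{bmatrix},
\qquad \delta_L:=mL+n+1-\rank M_L .
\end{equation}
Let $\B_L$ be the set of input--output trajectories $w=(u,y)$ of length $L$. It is the image of the pairs (initial state, input window) under an affine map. The map is injective when $\col(C,CA,\dots,CA^{L-1})$ has rank $n$, for instance when the representation is minimal and $L$ is at least the lag. Hence the affine set
\[
\{H_L(w)g \mid \one^\top g=1\}\subseteq\B_L
\]
has codimension at most $\delta_L$ in $\B_L$, and exactly $\delta_L$ in the injective case. In particular, $\delta_L=0$ implies that the data represent all of $\B_L$. The state need not be measured for this. Counting columns shows that $\delta_L=0$ requires $T\ge\Tmin$.

An input is \emph{persistently exciting of order $L$ for $\A$}, the class of ATI systems, if
\[
\delta_L^0:=mL+1-\rank\begin{bmatrix}H_L(u)\\ \one^\top\end{bmatrix}
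\]
vanishes. The result to be improved is the following.

\begin{theorem}[{\cite[Theorems~7 and~8]{padoan2025}}]\label{thm:old}
If~\eqref{eq:sys} is controllable and $u$ is persistently exciting of order $n+L$ for $\A$, then $\delta_L=0$.
\end{theorem}

\section{Integer invariants of an input}\label{sec:indices}

The order of excitation is the first of $m+1$ integers that describe an input. They are an affine version of the characteristic degrees of a block Hankel matrix~\cite{heinig1992}.

\begin{lemma}[Excitation indices]\label{lem:indices}
For every $u\in(\R^m)^{\mathbf T}$ there are unique integers $0\le d_1\le\dots\le d_{m+1}$ such that
\begin{equation}\label{eq:indices}
\sum_{i=1}^{m+1}d_i=T\qquad\text{and}\qquad \delta^0_L=\sum_{i=1}^{m+1}(L-d_i)_+\quad\text{for all }L\in\mathbf T .
\end{equation}
\end{lemma}

We call $d_1,\dots,d_{m+1}$ the \emph{excitation indices} of $u$. They can be computed from ranks, since $\delta^0_L-\delta^0_{L-1}$ is the number of indices below $L$ (with $\delta^0_0=0$). The input is persistently exciting of order $L$ for $\A$ exactly when $d_1\ge L$.

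\section{An exact fundamental lemma for affine systems}\label{sec:exact}

Our first result describes what a system does to the indices of its input. Given a trajectory of~\eqref{eq:sys}, let
\[
\zeta:=(A-I)x(1)+Bu(1)+E
\]
be the first increment of the state. Let $\Rch$ be the smallest $A$-invariant subspace that contains $\im B$ and $\zeta$. The restriction $A|_\Rch$ has at most $m+1$ nonconstant invariant polynomials. For a controllable system, $\Rch=\R^n$.

\begin{theorem}[Rank formula for ATI systems]\label{thm:formula}
Consider any system~\eqref{eq:sys} and any trajectory of length $T$, whose input has excitation indices $(d_i)$. Let $\alpha_1\ge\dots\ge\alpha_{m+1}$ be the degrees of the invariant polynomials of $A|_\Rch$. There are nonnegative integers $n_1,\dots,n_{m+1}$, majorized by $(\alpha_i)$, such that
\begin{equation}\label{eq:general}
\delta_L=n-\dim\Rch+\sum_{i=1}^{m+1}(L+n_i-d_i)_+\quad\text{for all }L\in\mathbf T .
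\end{equation}
In particular, if the system is controllable, then $n_1+\dots+n_{m+1}=n$ and
\begin{equation}\label{eq:formula}
\delta_L=\sum_{i=1}^{m+1}(L+n_i-d_i)_+\quad\text{for all }L\in\mathbf T .
\end{equation}
\end{theorem}

Thus a controllable system removes exactly $n$ units from the indices of its input, and the data matrix has full row rank at horizon $L$ if and only if no index falls below $L$. Theorem~\ref{thm:old} is the case $d_1\ge n+L$, where even the smallest index can absorb all $n$ units.

The next result is a converse. Its restriction on the number of invariant polynomials is necessary for controllability with $m$ inputs.

\begin{theorem}[Realizability of rank profiles]\label{thm:realize}
For every $u\in(\R^m)^{\mathbf T}$ there is a finite set $\Omega\subset\C$ with the following property. Let $A\in\R^{n\times n}$ have no eigenvalue in $\Omega$ and at most $m$ nonconstant invariant polynomials, and let $(\alpha_i)_{i=1}^{m+1}$ be the degrees of its invariant polynomials. Let $n_1,\dots,n_{m+1}$ be nonnegative integers such that either
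\begin{itemize}
\item[(a)] $n_i=\alpha_i$ for all $i$, or
\item[(b)] $A$ is diagonalizable over $\R$ and $(n_i)$ is majorized by $(\alpha_i)$.
\end{itemize}
Then there are $B$ and $E$ such that $(A,B)$ is controllable and the trajectory with input $u$ and $x(1)=0$ satisfies~\eqref{eq:formula}.
\end{theorem}

If $A$ has distinct real eigenvalues outside $\Omega$, then (b) admits all nonnegative integers with sum $n$. Hence, for every input, the sequences $(\delta_L)_{L\in\mathbf T}$ produced by controllable systems of order $n$ are \emph{precisely} those given by~\eqref{eq:formula}. The extreme cases are as follows.

\begin{corollary}[Worst and best cases]\label{cor:extremes}
Fix $u\in(\R^m)^{\mathbf T}$, $n\ge1$, and $L\in\mathbf T$. Consider all trajectories with input $u$ of all controllable systems~\eqref{eq:sys} of order $n$.
\begin{itemize}
\item[(i)] The largest defect is $(L+n-d_1)_+ +\sum_{i\ge2}(L-d_i)_+$.
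\item[(ii)] If the invariant polynomials of $A$ have degrees $(\alpha_i)$, then
\[
\delta_L\le\sum_{i=1}^{m+1}(L+\alpha_i-d_i)_+ .
\]
For each $A$ as in Theorem~\ref{thm:realize}, equality holds for some $B$, $E$, and $x(1)$.
\item[(iii)] The smallest defect is $\max\{\delta^0_L,\ \Tmin-T\}$. It is attained for almost every $(A,B,E,x(1))$.
\end{itemize}
\end{corollary}

\begin{remark}[Relation to earlier conditions]
By (i), an input whose order of excitation is exactly $n+L-k$, with $0\le k\le n$, misses at most $k$ dimensions, and some system makes it miss $k$. This holds for any number of inputs. The case $k=0$ is Theorem~\ref{thm:old}, and the fact that the largest defect is positive when $d_1<n+L$ is the affine form of the converse in~\cite{shakouri2025}. The bound in (ii) vanishes when $d_1\ge L+\alpha_1$, which is the affine form of the condition in~\cite{yu2021}. By (iii), the two necessary conditions $d_1\ge L$ and $T\ge\Tmin$ are together sufficient for almost every system and initial state; compare the single-input results in~\cite{markovsky2023,yang2026}.
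\end{remark}

\section{Fundamental lemma for dithered inputs}\label{sec:random}

By Corollary~\ref{cor:extremes}, every input shorter than $(m+1)(n+L)$ fails on some controllable system. An experimenter, however, faces one system and may randomize.

Fix $\theta\in(0,1)$. We call an input \emph{$\theta$-dithered} if
\begin{equation}\label{eq:dither}
u(t)=\kappa_t\bigl(\eps(1),\dots,\eps(t-1)\bigr)+\eps(t),\qquad t\ge1,
\end{equation}
where the $\kappa_t$ are arbitrary functions and the $\eps(t)$ are independent copies of a random vector $\eps\in\R^m$. The entries of $\eps$ are independent, and each takes finitely many values, none with probability above $\theta$. A \emph{fair binary} input has $\kappa_t=0$ and entries uniform on two levels, so $\theta=1/2$. Once the system and $x(1)$ are fixed, any deterministic feedback from past inputs, past outputs, and the current state can be absorbed in $\kappa_t$.

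The data matrix has strongly dependent entries, and its size grows with $n$ and $L$. The key step is to reduce its rank to a question about vectors in $\R^m$. For $t\ge L$, put
\[
z(t):=\col\bigl(1,\,x(t-L+1),\,u(t-L+1),\dots,u(t-1)\bigr)\in\R^N,
\]
where $N:=1+n+m(L-1)$. Up to the order of rows, the columns of $M_L$ are the vectors $(z(t),u(t))$ with $L\le t\le T$. Define
\[
Z_t:=\spn\{z(j)\mid L\le j\le t\},\qquad W_t:=\spn\{(z(j),u(j))\mid L\le j\le t\},
\]
both being zero for $t=L-1$. Call $t\ge L$ \emph{critical} if $z(t)\in Z_{t-1}$. All but at most $N$ instants are critical; list them as $t_1<t_2<\cdots$. For critical $t$, let $s(t)$ be the vector of least norm with $(z(t),s(t))\in W_{t-1}$, and define the \emph{innovations}
\[
v_j:=u(t_j)-s(t_j)\in\R^m .
\]
Whether $t$ is critical, and the value of $s(t)$, are determined before $u(t)$ is applied.

\begin{lemma}[Reduction to innovations]\label{lem:reduction}
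Let~\eqref{eq:sys} be controllable, let $u$ be any input on $\{1,2,\dots\}$, and let $k\ge0$. The first $\Tmin+k$ samples give $\delta_L=0$ if and only if $v_1,\dots,v_{m+k}$ span $\R^m$.
\end{lemma}

The invariance argument behind this lemma is the one used for online design in~\cite{vanwaarde2021}. Here the innovations serve only in the analysis and are never computed.

\begin{theorem}[Fundamental lemma for dithered inputs]\label{thm:random}
Fix a controllable system~\eqref{eq:sys}, an initial state, and a horizon $L\ge1$. Apply a $\theta$-dithered input, and let $\tau$ be the least length $T\ge L$ at which $\delta_L=0$. Then $\tau\ge\Tmin$, and the following hold.
\begin{itemize}
\item[(i)] For every integer $k\ge0$,
\[
\Prob(\tau\le\Tmin+k)\ \ge\ \prod_{j=k+1}^{k+m}(1-\theta^j)\ \ge\ 1-\frac{\theta^{k+1}}{1-\theta}.
\]
\item[(ii)] The mean length satisfies $\Exp\,\tau\le\Tmin+\sum_{j=1}^m\theta^j/(1-\theta^j)$.
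\item[(iii)] There are $K_\theta,c_\theta>0$, depending only on $\theta$, such that
\[
\Prob(\tau=\Tmin)\ge1-K_\theta e^{-c_\theta m}.
\]
\end{itemize}
Whenever $T\ge\tau$, every element of $\B_L$ equals $H_L(w)g$ for some $g$ with $\one^\top g=1$.
\end{theorem}

For fair binary inputs, the failure probability in (i) is at most $2^{-k}$, and the sum in (ii) is less than $1.61$.

Theorem~\ref{thm:old} holds for all initial states and offsets at once. This feature can be recovered with at most $n$ further samples.

\begin{corollary}[Uniformity in the initial state and offset]\label{cor:uniform}
Fix a controllable pair $(A,B)$, and let $\alpha_1\le n$ be the degree of the minimal polynomial of $A$. Let $u$ be a $\theta$-dithered input of length $\Tmin+\alpha_1+k$, with $k\ge0$, whose functions $\kappa_t$ do not depend on $x(1)$ or $E$. With probability at least
\[
\max\Bigl\{\prod_{j=k+1}^{k+m}(1-\theta^j),\ 1-K_\theta e^{-c_\theta m}\Bigr\},
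\]
one has $\delta_L=0$ simultaneously for all $x(1)\in\R^n$ and $E\in\R^n$.
\end{corollary}

\section{Discussion}\label{sec:discussion}

\subsection{Data requirements of the different guarantees}

By~\eqref{eq:indices}, the hypothesis of Theorem~\ref{thm:old} needs $T\ge(m+1)(n+L)$. (The count in~\cite[Section~6.2]{padoan2025} is one lower because it does not include the row of ones.) The table compares this with the lengths for fair binary inputs at failure probability at most $2^{-k}$. The last column takes $m=10$, $n=50$, $L=20$, and $k=20$, so that the failure probability is below $10^{-6}$.

\begin{center}
\small
\begin{tabular}{llll}
\toprule
Result & One input serves & Length & Example\\
\midrule
Theorem~\ref{thm:old} & all controllable systems & $\ge\Tmin+mn$ & $770$\\
Corollary~\ref{cor:uniform} & one $(A,B)$, all $x(1)$ and $E$ & $\le\Tmin+n+k$ & $340$\\
Theorem~\ref{thm:random} & one system and $x(1)$ & $\Tmin+k$ & $290$\\
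Lower bound & & $\Tmin$ & $270$\\
\bottomrule
\end{tabular}
\end{center}

The binary input is generated without knowledge of the system matrices and without measurements. Only its length depends on an upper bound for $n$.

\subsection{Sharpness and scope}

The product in Theorem~\ref{thm:random}(i) is attained for $m=L=1$, $n=0$, and inputs uniform on $q$ levels, with $\theta=1/q$. There, $\tau>\Tmin+k$ means that the first $k+2$ inputs coincide, which has probability $q^{-(k+1)}$.

For fixed $L$, the decay in (iii) cannot be faster than exponential in $m$. Suppose that $x(1)$ is an equilibrium for one value of a fair binary input. With probability $2^{-m(L+1)}$ the first $L+1$ inputs take this value. Two columns of $M_L$ then coincide, so $\tau>\Tmin$.

The constant $c_\theta$ given by our proof is very small, so (iii) is an asymptotic statement and (i) is the bound to use for moderate $m$. All the results concern exact ranks. They give no lower bound on singular values and do not cover noise or linearization error.

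\section{Example}\label{sec:example}

We revisit the system of~\cite[Section~7]{padoan2025}, with $A=\diag(1,2)$, $B=\col(1,1)$, $x(1)=0$, and $L=2$, and we let the offset $E=\col(E_1,E_2)$ vary. Here $\Tmin=6$, while Theorem~\ref{thm:old} needs eight samples. It is observed there that the input
\[
u=(1,\,-0.12,\,-1,\,0.12,\,1,\,-0.12)
\]
gives full rank for $E=\col(1,1)$, although it is not sufficiently exciting.

The increments satisfy $\Delta u(t+2)=-\Delta u(t)$, and the excitation indices are $(d_1,d_2)=(2,4)$. Formula~\eqref{eq:formula} reads $\delta_2=n_1$, with $(n_1,n_2)$ equal to $(0,2)$, $(1,1)$, or $(2,0)$. To see all three cases, solve for the state component with eigenvalue $\lambda\in\{1,2\}$:
\[
\Delta x_\lambda(t)=-\frac{\Delta u(t+1)+\lambda\Delta u(t)}{1+\lambda^2}+c_\lambda\lambda^{t-1},\qquad 1\le t\le4,
\]
where $c_1=E_1$ and $c_2=E_2+0.376$. The sequences $\Delta u(t)$, $\Delta u(t+1)$, $1$, and $2^t$ are linearly independent on this range, so $\delta_2$ is the number of vanishing $c_\lambda$. The offsets $\col(1,1)$, $\col(0,1)$, and $\col(0,-0.376)$ therefore give the defects $0$, $1$, and $2$. The first is the generic value and the last is the worst case, as Corollary~\ref{cor:extremes} predicts.

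\section{Conclusion}\label{sec:conclusion}

The fundamental lemma for affine systems follows from a counting rule: a controllable system of order $n$ removes exactly $n$ units from the excitation indices of its input. The classical order $n+L$ guards against all of them being taken from the smallest index. For a fixed system and initial state, a random binary input rarely needs this protection and comes within two samples of the lower bound on average. Bounds on the conditioning of such short experiments, which noisy data would require, are left open.

\appendix

\section{Reduced bases and data matrices}\label{app:lattice}

Fix $u\in(\R^m)^{\mathbf T}$ and define
\[
\hat u(\xi):=\sum_{t=1}^{T-1}\Delta u(t)\,\xi^{-t},\qquad
G(\xi):=\begin{bmatrix}I_m&\xi^{T}\hat u(\xi)\\0&\xi^{T}\end{bmatrix}.
\]
The matrix $G$ is polynomial, with determinant $\xi^T$. The \emph{size} of a rational row vector $b=(f,r)$, with $f\in\R(\xi)^{1\times m}$ and $r\in\R(\xi)$, is
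\[
|b|:=\deg(bG)=\max\{\deg f,\ T+\deg(f\hat u+r)\}.
\]
A \emph{lattice} is a finitely generated $\R[\xi]$-submodule of $\R(\xi)^{1\times(m+1)}$ that contains $\Lambda_0:=\R[\xi]^{1\times(m+1)}$.

We use the standard facts on row reduction~\cite{forney1975}, \cite[Section~6.3]{kailath1980}, which apply after clearing denominators. Every basis $b_1,\dots,b_{m+1}$ of a lattice $\Lambda$ satisfies $\sum_i|b_i|\ge\deg\det(\col(b_i)\,G)$. Some basis attains equality, and such a basis is called \emph{reduced}. For a reduced basis and polynomials $q_i$,
\begin{equation}\label{eq:predictable}
\Bigl|\sum_iq_ib_i\Bigr|=\max_i\,(\deg q_i+|b_i|).
\end{equation}
Let $e_1(\Lambda)\le\dots\le e_{m+1}(\Lambda)$ be the sizes of a reduced basis. Below, $\dim$ is the dimension over $\R$.

\begin{lemma}[Sizes of reduced bases]\label{lem:lattice}
Let $\Lambda\subseteq\Lambda'$ be lattices.
\begin{itemize}
\item[(a)] $\dim\{b\in\Lambda: |b|<L\}=\sum_i(L-e_i(\Lambda))_+$ for every integer $L$.
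\item[(b)] $\sum_ie_i(\Lambda)=T-\dim(\Lambda/\Lambda_0)$.
\item[(c)] If $p\Lambda'\subseteq\Lambda$ for a polynomial $p\ne0$, then $0\le e_i(\Lambda)-e_i(\Lambda')\le\deg p$ for all $i$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from~\eqref{eq:predictable} by counting the coefficients of the $q_i$. For (b), let $P$ have a reduced basis as its rows. Then $P^{-1}$ is polynomial, because $\Lambda_0\subseteq\Lambda$, and $\dim(\Lambda/\Lambda_0)=\deg\det P^{-1}$. Now use $\sum_ie_i(\Lambda)=\deg\det(PG)$. Finally, by~\eqref{eq:predictable}, $e_i(\Lambda)$ is the least $s$ such that $\Lambda$ contains $i$ vectors of size at most $s$ that are independent over $\R(\xi)$. This gives (c).
\end{proof}

To a trajectory of~\eqref{eq:sys} with input $u$ we associate
\begin{equation}\label{eq:Lambda}
\Lambda:=\Lambda_0+\bigl\{\nu(\xi I-A)^{-1}[\,B\ \ \zeta\,]\ \big|\ \nu\in\R^{1\times n}\bigr\}.
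\end{equation}

\begin{lemma}[The lattice of a trajectory]\label{lem:trajectory}
The set $\Lambda$ is a lattice, and the invariant factors of $\Lambda/\Lambda_0$ are the invariant polynomials of $A|_\Rch$. For every $L\in\mathbf T$,
\[
\delta_L=n-\dim\Rch+\sum_{i=1}^{m+1}(L-e_i(\Lambda))_+ .
\]
\end{lemma}

\begin{proof}
The identity $\xi(\xi I-A)^{-1}=I+A(\xi I-A)^{-1}$ shows that $\Lambda$ is a module. Every $b\in\Lambda$ can be written as
\begin{equation}\label{eq:param}
b=(f,r)=(\eta,\pi)+\nu(\xi I-A)^{-1}[\,B\ \ \zeta\,].
\end{equation}
The polynomial part $(\eta,\pi)$ is unique, and $\nu$ is unique modulo the annihilator $\Rch^\perp$ of $\Rch$. Thus $\Lambda/\Lambda_0\cong\R^{1\times n}/\Rch^\perp$, with $\xi$ acting by $\nu\mapsto\nu A$. This is the dual of $A|_\Rch$, which proves the first claim.

Extend the trajectory by setting $u(t)=u(T)$ for $t>T$. The increments satisfy $\sigma\Delta x=A\Delta x+B\Delta u$ and $\Delta x(1)=\zeta$. As formal series in $\xi^{-1}$, therefore,
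\[
\sum_{t\ge1}\Delta x(t)\xi^{-t}=(\xi I-A)^{-1}(B\hat u+\zeta).
\]
For $b$ as in~\eqref{eq:param}, it follows that
\[
f\hat u+r=\pi+[\eta\hat u]_{\rm pol}+\sum_{t\ge1}\omega(t)\xi^{-t},\qquad \omega:=\nu\Delta x+\eta(\sigma)\Delta u,
\]
where $[\cdot]_{\rm pol}$ is the polynomial part. Since $1\le L\le T$, we have $|b|<L$ if and only if $\pi=-[\eta\hat u]_{\rm pol}$ and
\begin{equation}\label{eq:kernel}
\deg\eta<L,\qquad \omega(1)=\dots=\omega(T-L)=0 .
\end{equation}
Condition~\eqref{eq:kernel} says that $\nu x+\eta(\sigma)u$ is constant on $\{1,\dots,T-L+1\}$. The pairs $(\nu,\eta)$ that satisfy it form a space isomorphic to the left kernel of $M_L$, of dimension $\delta_L$. This space maps linearly onto $\{b\in\Lambda:|b|<L\}$, with kernel $\Rch^\perp\times\{0\}$. Lemma~\ref{lem:lattice}(a) completes the proof.
\end{proof}

\section{Spanning with adaptively shifted random vectors}\label{app:random}

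Let $\eps$ be as in Section~\ref{sec:random}. A sequence $v_1,v_2,\dots$ of finitely valued random vectors is a \emph{shifted sample} of $\eps$ if it is adapted to a filtration $(\mathcal G_j)_{j\ge0}$ and, given $\mathcal G_{j-1}$, each $v_j$ is distributed as $\eps$ plus a $\mathcal G_{j-1}$-measurable vector. The shifts may be arbitrarily large and may depend on the whole past.

On an affine subspace $V\subseteq\R^m$ of codimension $c$, some $c$ coordinates are functions of the others. Conditioning on the others gives Odlyzko's bound~\cite{odlyzko1988},
\begin{equation}\label{eq:odlyzko}
\Prob(\eps\in V)\le\theta^c .
\end{equation}

\begin{proposition}[Spanning bounds]\label{prop:span}
Let $(v_j)$ be a shifted sample of $\eps$, and let $S$ be the least $k\ge0$ such that $v_1,\dots,v_{m+k}$ span $\R^m$. Then
\begin{itemize}
\item[(i)] $\Prob(S\le k)\ge\prod_{j=k+1}^{k+m}(1-\theta^j)$ for all $k\ge0$;
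\item[(ii)] $\Exp S\le\sum_{j=1}^m\theta^j/(1-\theta^j)$;
\item[(iii)] $\Prob(S>0)\le K_\theta e^{-c_\theta m}$, with $K_\theta,c_\theta>0$ depending only on $\theta$.
\end{itemize}
\end{proposition}

For independent unshifted sign vectors, (iii) is the theorem of Kahn, Koml\'os, and Szemer\'edi~\cite{kks1995}. We use their idea of comparing with sparser vectors, in the form developed by Tao and Vu~\cite{taovu2006}. The usual argument reorders the sample, which adaptive shifts do not allow. The next lemma replaces that step. For $a\in\R^m\setminus\{0\}$, put
\[
\rho(a):=\max_{s\in\R}\Prob(a^\top\eps=s)\le\theta,
\]
and call $a$ a \emph{normal} if $a^\top v_j=0$ for $j=1,\dots,m$.

\begin{lemma}[Normals in a fixed subspace]\label{lem:fixed}
Let $V\subseteq\R^m$ be a fixed subspace of dimension $\ell\ge1$, and let $r>0$. The probability that $V$ contains a normal $a$ with $\rho(a)\le r$ is at most $\binom m{\ell-1}r^{m-\ell+1}$.
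\end{lemma}

\begin{proof}
Let $V_j=V\cap\{v_1,\dots,v_j\}^\perp$. Call step $j$ \emph{idle} if $V_{j-1}$ contains some $a\ne0$ with $\rho(a)\le r$ and $V_j=V_{j-1}$. Such an $a$ can be chosen from $\mathcal G_{j-1}$, and an idle step forces $a^\top v_j=0$. Hence step $j$ is idle with conditional probability at most $r$. On the event in question, every $V_j$ with $j\le m$ contains the normal. The dimension then drops at most $\ell-1$ times, so at least $m-\ell+1$ steps are idle. A union bound over the choice of these steps gives the claim.
\end{proof}

Set $J:=66$ and $\gamma:=1/(4J^2)$. Define $Y\in\R^m$ by $Y_i=\beta_i(\eps_i-\eps_i')$, where $\eps'$ is a copy of $\eps$, each $\beta_i$ equals $1$ with probability $\gamma$ and $0$ otherwise, and all these variables are independent. The following inequality is of Hal\'asz type~\cite{halasz1977,taovu2006}. We include a proof for general finite alphabets.

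\begin{lemma}[Comparison with a sparse vector]\label{lem:sparse}
If $\rho(a)\le\rho_0:=2/J^4$, then $\Prob(a^\top Y=0)\ge33\rho(a)$.
\end{lemma}

\begin{proof}
Write $\rho=\rho(a)$ and $P=\Prob(a^\top Y=0)$. The possible values of the $a_i\eps_i$ generate a free abelian group of finite rank. Choose a homomorphism $\varphi$ from this group to $\Z$ that is nonzero on each of the finitely many nonzero values of $a^\top Y$. For $\phi\in\R/\Z$, define
\[
\psi_i(\phi):=\Exp\sin^2\bigl(\pi\phi\,\varphi(a_i\eps_i-a_i\eps_i')\bigr),\qquad\psi:=\sum_i\psi_i .
\]
The characteristic function of $\varphi(a_i\eps_i)$ at $2\pi\phi$ has squared modulus $1-2\psi_i\le e^{-2\psi_i}$. That of $\varphi(a_iY_i)$ equals $1-2\gamma\psi_i\ge e^{-4\gamma\psi_i}$. Let $h(s)$ be the Haar measure of $\{\psi\le s\}$. Fourier inversion gives
\[
\rho\le\int e^{-\psi}=\int_0^\infty e^{-s}h(s)\,ds,\qquad
P\ge\int e^{-\psi/J^2}=\int_0^\infty e^{-s}h(J^2s)\,ds .
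\]
The function $\sqrt\psi$ is subadditive, by $|\sin(x+y)|\le|\sin x|+|\sin y|$ and Minkowski's inequality. Hence $\{\psi\le J^2s\}$ contains the $J$-fold sumset of $\{\psi\le s\}$. The sum of two nonempty compact subsets of $\R/\Z$ with measures $h'$ and $h''$ has measure at least $\min\{1,h'+h''\}$~\cite{kneser1956}. Therefore
\[
h(J^2s)\ge\min\{1,Jh(s)\}.
\]
Let $s_0$ be the least $s\ge0$ with $h(s)\ge1/J$. Splitting the first integral at $s_0$ gives $\rho\le P/J+e^{-s_0}$. Restricting $\int e^{-\psi/J^2}$ to $\{\psi\le s_0\}$ gives $P\ge e^{-s_0/J^2}/J$. Thus
\[
\rho\le P/J+(JP)^{J^2}.
\]
If $P<33\rho=J\rho/2$, then $JP<J^2\rho/2\le1$, and so $\rho<\rho/2+J^4\rho^2/4\le\rho$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:span}]
(i) If the current span has codimension $c\ge1$, then by~\eqref{eq:odlyzko} the next vector lies in it with conditional probability at most $\theta^c$. Put $p(c,r)=\prod_{j=r-c+1}^r(1-\theta^j)$ for $0\le c\le r$, and $p(c,r)=0$ for $c>r$. For $1\le c\le r$ we have $p(c,r-1)=(1-\theta^{r-c})\,p(c-1,r-1)$. Consequently $p(c,r-1)\le p(c-1,r-1)$ and
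\[
p(c,r)=\theta^c\,p(c,r-1)+(1-\theta^c)\,p(c-1,r-1).
\]
By induction on $r$, a span of codimension $c$ is completed by the next $r$ vectors with conditional probability at least $p(c,r)$. Take $c=m$ and $r=m+k$.

(ii) The variable $S$ counts the steps that fail to enlarge a proper span. At codimension $c$ there are at least $i$ such steps with probability at most $\theta^{ci}$. Sum over $i\ge1$ and $1\le c\le m$.

(iii) If $S>0$, there is a normal $a$. The entries of $Y$ are independent and have no atom of mass above $\vartheta:=1-\gamma(1-\theta)<1$. Put $r_1:=\vartheta^{m/2}$. We may assume that $m$ is large in terms of $\theta$, and we consider three cases.

\emph{Case $\rho(a)\le r_1$.} By Lemma~\ref{lem:fixed} with $V=\R^m$, such a normal exists with probability at most $mr_1$.

\emph{Case $\rho(a)>\rho_0$.} By the Kolmogorov--Rogozin inequality~\cite{rogozin1961}, a sum of $\ell$ independent variables with atoms at most $\theta$ has atoms at most $K_0/\sqrt{(1-\theta)\ell}$, where $K_0$ is absolute. So $a$ has at most $\ell_0$ nonzero entries, for an integer $\ell_0\ge1$ depending only on $\theta$. Apply Lemma~\ref{lem:fixed} with $r=\theta$ to each coordinate subspace of dimension $\ell_0$. The total probability is at most $m^{2\ell_0}\theta^{m-\ell_0+1}$.

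\emph{Case $r_1<\rho(a)\le\rho_0$.} For $r\in\{1,\frac12,\frac14,\dots\}$, let $\mathcal E_r$ be the event that there is a normal in this range with $r/2<\rho(a)\le r$. Let $\ell=\lfloor m/2\rfloor$. Draw independent copies $Y^{(1)},\dots,Y^{(\ell)}$ of $Y$, independently of the sample, and let $V$ be the orthogonal complement of their span.

Condition on a sample in $\mathcal E_r$ and fix such a normal $a$. By Lemma~\ref{lem:sparse} and by~\eqref{eq:odlyzko} applied to $Y$, the vector $Y^{(i)}$ lies in $a^\perp$ and outside the span of its predecessors with conditional probability at least
\[
33\rho(a)-\vartheta^{m-i+1}\ge33\rho(a)-r_1\ge16r .
\]
So, with probability at least $(16r)^\ell$, the space $V$ has dimension $m-\ell$ and contains $a$. Conditioning instead on the $Y^{(i)}$ and applying Lemma~\ref{lem:fixed} to $V$ yields
\[
\Prob(\mathcal E_r)\,(16r)^\ell\le\binom m{m-\ell-1}r^{\ell+1}\le2^mr^{\ell+1}.
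\]
Since $\ell\ge(m-1)/2$, this gives $\Prob(\mathcal E_r)\le2^{2-m}r$. The sum over $r$ is at most $2^{3-m}$.

Altogether, $\Prob(S>0)\le m\vartheta^{m/2}+m^{2\ell_0}\theta^{m-\ell_0+1}+2^{3-m}$, which proves (iii).
\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:indices}]
Put $d_i:=e_i(\Lambda_0)$. These integers are nonnegative because $G$ is polynomial and nonsingular, and they sum to $T$ by Lemma~\ref{lem:lattice}(b). Lemma~\ref{lem:trajectory} with $n=0$ gives the formula for $\delta^0_L$. That formula determines the number of indices below $L$ for every $L\in\mathbf T$. No index exceeds $T$, so the indices are unique.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Let $\Lambda$ be the lattice~\eqref{eq:Lambda}, and put $n_i:=d_i-e_i(\Lambda)$. Lemma~\ref{lem:trajectory} gives~\eqref{eq:general}. It remains to prove that $(n_i)$ is nonnegative and majorized by $(\alpha_i)$.

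Let $a_1,\dots,a_{m+1}$ be the invariant polynomials of $A|_\Rch$, and put $a_{m+2}=1$ and $\alpha_{m+2}=0$. The lattices $\Lambda^{(j)}:=\Lambda_0+a_j\Lambda$ increase from $\Lambda^{(1)}=\Lambda_0$ to $\Lambda^{(m+2)}=\Lambda$. Since $\Lambda/\Lambda_0\cong\bigoplus_i\R[\xi]/(a_i)$, we have
\[
\dim(\Lambda^{(j)}/\Lambda_0)=\sum_{i\le j}(\alpha_i-\alpha_j),\qquad
\frac{a_j}{a_{j+1}}\,\Lambda^{(j+1)}\subseteq\Lambda^{(j)} .
\]
By Lemma~\ref{lem:lattice}(b,c), the numbers $e_i(\Lambda^{(j)})-e_i(\Lambda^{(j+1)})$ lie between $0$ and $\alpha_j-\alpha_{j+1}$, and their sum over $i$ is $j(\alpha_j-\alpha_{j+1})$. Their sum over $j$ is $n_i$, so $n_i\ge0$. Moreover, for any set $I$ of $k$ indices,
\[
\sum_{i\in I}n_i\le\sum_{j=1}^{m+1}\min\{k,j\}(\alpha_j-\alpha_{j+1})=\alpha_1+\dots+\alpha_k,
\]
with equality for $k=m+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:realize}]
\emph{Step 1: the set $\Omega$.} Take a reduced basis $b_i=(f_i,r_i)$ of $\Lambda_0$ with $|b_i|=d_i$, so that $\deg f_i\le d_i$. Write $(0,1)=\sum_iq_ib_i$ with polynomials $q_i$. They are coprime, since $\sum_iq_ir_i=1$, and they satisfy $\sum_iq_if_i=0$. The basis matrix is unimodular. By Cramer's rule, $q_i$ is therefore a nonzero constant times the determinant of the rows $f_j$, $j\ne i$.

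We claim that $q_{m+1}\ne0$. Since $|(0,1)|=T$, identity~\eqref{eq:predictable} gives an index $k$ with $\deg q_k=T-d_k$. Suppose that $q_{m+1}=0$, so that $k\le m$. As $q_k\ne0$, the rows $f_j$ with $j\le m$ and $j\ne k$ are independent. Choose $m-1$ columns on which they have a nonzero determinant, and restrict $f_1,\dots,f_m$ to these columns. The resulting matrix has a one-dimensional left kernel over $\R(\xi)$, which contains both $(q_1,\dots,q_m)$ and the vector of its signed maximal minors. By coprimeness, the latter is a nonzero polynomial multiple of the former. (For $m=1$, the minor is the empty determinant $1$.) Hence
\[
\deg q_k\le\sum_{j\le m,\ j\ne k}d_j=T-d_k-d_{m+1}<T-d_k,
\]
a contradiction. This proves the claim.

Now replace $b_{m+1}$ by $b_{m+1}+c\sum_{i\le m}b_i$, with $c\in\R$. No size increases, so the basis remains reduced, with the same sizes. For $i\le m$, the coefficient $q_i$ becomes $q_i-cq_{m+1}$. Choose $c$ so that all the new coefficients are nonzero, and let $\Omega$ be the set of zeros of their product. For $\lambda\notin\Omega$, any $m$ of the rows $f_1(\lambda),\dots,f_{m+1}(\lambda)$ are linearly independent.

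\emph{Step 2: splitting $A$.} There are monic real polynomials $p_1,\dots,p_{m+1}$ of degrees $n_i$, with no root common to all of them, such that $A$ is similar to $\diag(A_1,\dots,A_{m+1})$, where $A_i$ is the companion matrix of $p_i$. (Blocks with $n_i=0$ are omitted.) In case (a), take the invariant polynomials of $A$, the last of which is $1$. In case (b), let $k_\lambda\le m$ be the multiplicity of the eigenvalue $\lambda$, so that $\alpha_j=\#\{\lambda:k_\lambda\ge j\}$. By the Gale--Ryser theorem~\cite{ryser1957}, majorization of $(n_i)$ by $(\alpha_j)$ is equivalent to the existence of a zero--one matrix with row sums $n_i$ and column sums $k_\lambda$. Let $p_i$ be the product of the factors $\xi-\lambda$ selected by row $i$. After a change of coordinates, we may assume that $A=\diag(A_1,\dots,A_{m+1})$.

\emph{Step 3: the system.} We apply to each block a construction like that of~\cite[Lemma~5]{shakouri2025}. Let $g_i$ be a cyclic vector of $A_i$, write $b_i=\sum_kb_{i,k}\xi^k$, and set
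\[
[\,B_i\ \ \zeta_i\,]:=\sum_kA_i^k\,g_i\,b_{i,k}.
\]
Put $B=\col(B_i)$, $\zeta=\col(\zeta_i)$, and $E=\zeta-Bu(1)$. With $x(1)=0$, the first increment of the state is $\zeta$.

Let $\lambda$ be an eigenvalue of $A$. Each block with $p_i(\lambda)=0$ has a unique left eigenvector $w_i$ for $\lambda$ with $w_ig_i=1$, and $w_iB_i=f_i(\lambda)$. There are at most $m$ such blocks and $\lambda\notin\Omega$, so these rows are independent. By the Hautus test, $(A,B)$ is controllable.

The matrix $(\xi I-A_i)^{-1}(\xi^kI-A_i^k)$ is polynomial. Hence $(\xi I-A_i)^{-1}[\,B_i\ \ \zeta_i\,]$ and $(\xi I-A_i)^{-1}g_i\,b_i$ differ by a polynomial matrix. As $g_i$ is cyclic, the entries of $(\xi I-A_i)^{-1}g_i$ form a basis of the strictly proper fractions with denominator $p_i$. The lattice~\eqref{eq:Lambda} therefore has the basis $b_1/p_1,\dots,b_{m+1}/p_{m+1}$. This basis is reduced, with sizes $d_i-n_i$. Lemma~\ref{lem:trajectory} now gives~\eqref{eq:formula}.
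\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:extremes}]
By~\eqref{eq:formula}, $\delta_L=\sum_{i\in I}(L+n_i-d_i)$ for some set $I$, say of size $k$. The $d_i$ are nondecreasing and $(n_i)$ is majorized by $(\alpha_i)$, so
\[
\delta_L\le\sum_{i\le k}(L+\alpha_i-d_i)\le\sum_{i=1}^{m+1}(L+\alpha_i-d_i)_+ .
\]
Together with Theorem~\ref{thm:realize}(a), this proves (ii). The vector $(n_i)$ is also majorized by $(n,0,\dots,0)$, so the same estimate gives the upper bound in (i). It is attained by any $A$ with distinct real eigenvalues outside $\Omega$, for suitable $B$ and $E$.

For (iii), formula~\eqref{eq:formula} gives $\delta_L\ge\delta^0_L$ and $\delta_L\ge\sum_i(L+n_i-d_i)=\Tmin-T$. If $n\le\sum_i(d_i-L)_+$, choose $n_i\le(d_i-L)_+$ with sum $n$, which attains the first bound. Otherwise choose $n_i\ge(d_i-L)_+$ with sum $n$, which attains the second. Both choices are realizable by Theorem~\ref{thm:realize}(b). Finally, the entries of $M_L$ are polynomials in $(A,B,E,x(1))$. Outside a proper algebraic set, the rank of $M_L$ is maximal and $(A,B)$ is controllable.
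\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
There are constant matrices $\Phi$ and $\Gamma$ with $z(t+1)=\Phi z(t)+\Gamma u(t)$. The reachable subspace of $(\Phi,\Gamma)$ is $\{0\}\times\R^{N-1}$. Indeed, when the first coordinate is zero the offset is inactive, and one can steer the state of $(A,B)$ anywhere and then append $L-1$ arbitrary inputs.

Let $U_t:=\{v\in\R^m\mid(0,v)\in W_t\}$, so that $\dim W_t=\dim Z_t+\dim U_t$. At a noncritical instant, both $\dim Z_t$ and $\dim W_t$ grow by one, so $U_t=U_{t-1}$. At $t=t_j$, we have $Z_t=Z_{t-1}$ and $U_t=U_{t-1}+\R v_j$. Hence $\dim Z_T$ is the number of noncritical instants in $[L,T]$, and $U_T$ is spanned by the $v_j$ with $t_j\le T$.

Take $T=\Tmin+k$. The interval $[L,T]$ contains $N+m+k$ instants, and $\delta_L=0$ means that $\dim Z_T=N$ and $U_T=\R^m$. If this holds, exactly $m+k$ of the instants are critical, and $v_1,\dots,v_{m+k}$ span $\R^m$.

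Conversely, suppose that these vectors span. At least $m+k$ instants in $[L,T]$ are critical, so $U_T=\R^m$. If $\dim Z_T<N$, then $t:=t_{m+k+1}\le T$. Since $U_{t-1}=\R^m$, we have $W_{t-1}=Z_{t-1}\times\R^m$. As $t$ is critical,
\[
\Phi Z_{t-1}+\im\Gamma=[\,\Phi\ \ \Gamma\,]\,W_{t-1}=\spn\{z(L+1),\dots,z(t)\}\subseteq Z_{t-1}.
\]
So $Z_{t-1}$ contains the reachable subspace $\{0\}\times\R^{N-1}$. It also contains $z(L)$, whose first coordinate is $1$. Thus $Z_{t-1}=\R^N$, which contradicts $\dim Z_T<N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Each $t_j$ is at most $L-1+N+j$, and the event $\{t_j=t\}$ is determined by $\eps(1),\dots,\eps(t-1)$. Let $\mathcal G_{j-1}$ be generated by $t_j$ and the dither values before time $t_j$. Given $\mathcal G_{j-1}$, the vector $\eps(t_j)$ has the law of $\eps$, while $v_j-\eps(t_j)=\kappa_{t_j}-s(t_j)$ is known. Also $v_j$ is $\mathcal G_j$-measurable, because $t_j<t_{j+1}$. So the innovations form a shifted sample of $\eps$.

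By Lemma~\ref{lem:reduction}, $\tau=\Tmin+S$, with $S$ as in Proposition~\ref{prop:span}. That proposition gives (i)--(iii), the second inequality in (i) being $\prod_j(1-\theta^j)\ge1-\sum_j\theta^j$. Additional columns preserve full row rank, so $\delta_L=0$ for all $T\ge\tau$. The last claim then follows from Section~\ref{sec:motivation}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
We filter the data by the minimal polynomial $\mu$ of $A$, a device also used in~\cite{berberich2023,shakouri2026}. Let $x^0$ be the state response to $u$ with $x(1)=0$ and $E=0$, and put $\bar x=\mu(\sigma)x^0$ and $\bar u=\mu(\sigma)u$. Then $\sigma\bar x=A\bar x+B\bar u$.

Condition on $\eps(1),\dots,\eps(\alpha_1)$, which fixes $\bar x(1)$. Since $\mu$ is monic, $\bar u(t)$ is $\eps(t+\alpha_1)$ plus a function of earlier dither values. So $\bar u$ is $\theta$-dithered. By Theorem~\ref{thm:random}, the first $\Tmin+k$ samples of $(\bar u,\bar x)$ have zero defect with the stated probability. Assume that this event occurs.

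Take any $x(1)$ and $E$, with state response $x$. The sequence $\chi=x-x^0$ satisfies $\sigma\Delta\chi=A\Delta\chi$. Hence $\mu(\sigma)\Delta\chi=0$, and $\mu(\sigma)x-\bar x$ is constant. Let $T=\Tmin+\alpha_1+k$, and suppose that $\nu x+\eta(\sigma)u$ is constant on $\{1,\dots,T-L+1\}$, where $\deg\eta<L$. Applying $\mu(\sigma)$ shows that $\nu\bar x+\eta(\sigma)\bar u$ is constant on $\{1,\dots,\Tmin+k-L+1\}$. This forces $(\nu,\eta)=0$, and so $\delta_L=0$.
\end{proof}

\end{document}
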